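\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\up}{\mathrm{up}}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks[4]

\begin{document}
\title{Least-Cost Decentralized Adaptive Stabilization of Unknown Positive Time-Delayed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that the nodes of an unknown positive network can learn the cheapest stabilizing gains without a model and without communication. We treat nonlinear time-delayed networks with bounded coefficients and a diagonal input matrix, on any directed graph whose links are persistently active. Weights and bounded delays may vary in time. The nodes share only a clock and a target decay rate, and each measures its own state with a delay and a bounded relative error. Each gain has a nondecreasing convex cost of at most quadratic growth. We give one randomized local tuning rule under which, almost surely, the state decays at the target rate, the gains stay bounded, and the long-run average cost is at most that of any constant gains that give the linearized network this rate. If the linearization is periodic, the gains converge to a cheapest such choice. If it is time-invariant, no schedule of nonnegative gains, even a centralized and model-based one, attains the rate at a lower average cost. By contrast, identical deterministic rules lose, in the worst case, a factor arbitrarily close to the number of nodes. The results apply to SIS epidemic networks with transmission and reporting delays.
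\end{abstract}

\section{Introduction}
An unknown network can often be stabilized by letting every node raise its own gain for as long as its own state is nonzero. Kawano and Sun~\cite{KS:25} analyze such a rule for nonlinear time-delayed networks with diagonally dominant input matrices. In their epidemic example, the adapted gains eliminate the disease with an average of about $15.2$, whereas the uniform gain $20$ fails. Adaptation thus decides where the control effort goes, and not only how much is applied. However, their theory says only that the limit gains are finite. This leads to the question studied here: \emph{can nodes that know nothing about the network, and never exchange a message, spend as little as a planner who knows everything?}

\subsubsection*{Literature Review}
Decentralized high-gain adaptation is developed for linear networks in~\cite{SRL:21}, for delay-free SIS networks in~\cite{WYA:25}, and for nonlinear time-delayed networks in~\cite{KS:25}. The gains in these works move in one direction only, and their limits are not shown to be optimal in any sense.

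The cheapest gains that give a \emph{known} positive network a prescribed decay rate solve a convex program~\cite{PZE:14}. This has been extended to delayed and to Markov switched networks~\cite{OKL:20,OP:17}. Distributed solvers~\cite{EJP:15,MBM:18} need local model data and messages between neighbors, and the data-driven method of~\cite{HPN:15} processes observations centrally. The need for a network model is pointed out as a limitation of optimal allocation in both~\cite{NPP:16} and~\cite{WYA:25}.

A cost can be minimized without a model by correlating random perturbations with its observed values~\cite{Spall:92,Williams:92,FKM:05}. In a network, this requires every node to learn the global cost, which is done by a consensus protocol in~\cite{LTZ:22}. To our knowledge, no earlier rule attains the least-cost allocation when both the model and communication are absent.

\subsubsection*{Contribution}
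We answer the question affirmatively for positive networks with bounded coefficients, persistent links, and a diagonal input matrix (Assumption~\ref{asm}), provided that the nodes share a clock. This class contains the SIS model of~\cite{KS:25}, but not the signed couplings and non-diagonal input matrices also allowed there. For this class, we obtain the following.
\begin{itemize}
\item One randomized local rule achieves any prescribed decay rate with bounded gains. Its average cost is asymptotically no larger than that of any constant gains that give the linearization this rate. The time variation of the network need not be slow or stationary, and the graph need not be connected (Theorem~\ref{thm:main}).
\item If the linearization is periodic, the gains converge to a least-cost allocation (Theorem~\ref{thm:conv}). If it is time-invariant, the average cost is minimal among all schedules of nonnegative gains that achieve the rate (Theorem~\ref{thm:lower}).
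\item If all $n$ nodes use the same deterministic rule, such as that of~\cite{KS:25} with common parameters, the cost can be almost $n$ times the optimum (Theorem~\ref{thm:det}).
\end{itemize}

The main idea is that the network itself does the job of the consensus protocol. On a logarithmic scale, the state of a node is close to the largest state among all nodes that influence it. Hence, the nodes of a strongly connected component all measure nearly the same overshoot over the target envelope. This overshoot is convex in the gains, and its upstream part can be separated from the part caused by the component itself.

Several tools are borrowed. Virtual systems come from contraction analysis~\cite{WS:05,KS:25}. Convexity with respect to diagonal entries goes back to~\cite{Kingman:61,Cohen:81}, and to~\cite{CMC:14,RB:14} for trajectories. Our comparison of node states is a time-delay version of a classical estimate for products of nonnegative matrices~\cite{Seneta:81}. The gradient estimate and its analysis follow~\cite{Williams:92,FKM:05,Zinkevich:03,RS:71}, and the averaging argument for the lower bound is in the spirit of~\cite{HSV:01}.

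\subsubsection*{Organization}
Section~\ref{sec:PF} states the least-cost stabilization problem. Section~\ref{sec:VS} collects properties of positive virtual systems. Section~\ref{sec:main} presents the tuning rule, its guarantees, and two lower bounds. Section~\ref{sec:ex} treats SIS networks. The theorems are proved in the appendices.

\subsubsection*{Notation}
We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\one$ for the all-ones vector, and $a_+:=\max\{a,0\}$. Inequalities between vectors or matrices hold entry by entry. A matrix is Metzler if its off-diagonal entries are nonnegative, and $\lambda_{\max}(M)$ is the largest real part of an eigenvalue of $M$. Given a delay bound $T_d$, the history of $x$ at time $t$ is $x_t(\sigma):=x(t+\sigma)$, $\sigma\in[-T_d,0]$, and $\|x_t\|:=\max_\sigma|x_t(\sigma)|$. For a set $S$ of nodes, $x^S$ is the subvector indexed by $S$; its norm is zero if $S$ is empty.

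\section{Problem Formulation}\label{sec:PF}
Consider a network of $n$ scalar nodes,
\begin{align}\label{eq:net}
\dot x(t)=f\bigl(t,x(t),x(t-T_1(t)),\dots,x(t-T_r(t))\bigr)-B(t)\diag(k(t))\,x(t),\quad t\ge0,
\end{align}
with a continuous initial function $x(t)=\phi(t)$, $t\in[-T_d,0]$. Node $i$ selects the gain $k_i(t)\ge0$. The delays $T_\ell(t)\in[0,T_d]$ are continuous, and we set $T_0:=0$. The matrix $B(t)=\diag(b_1(t),\dots,b_n(t))$ is continuous with $0<\underline b\le b_i(t)\le\bar b$. The map $f(t,z)$ is continuous, and locally Lipschitz in $z=(z_0,\dots,z_r)$.

\begin{secasm}\label{asm}
There is a set $\cX$, equal to $\bR^n_{\ge0}$ or to a cube $[0,\bar x]^n$, that is forward invariant for~\eqref{eq:net} under nonnegative gains. For $t\ge0$ and $z\in\cX^{r+1}$,
\begin{align*}
f(t,z)=\sum_{\ell=0}^rA_\ell(t,z)z_\ell
\end{align*}
with continuous matrices $A_\ell$. For some $\alpha,\gamma,\tau>0$ and some directed graph $\cG$, these satisfy the following:
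\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item $A_0(t,z)$ is Metzler, and $A_\ell(t,z)\ge0$ for $\ell\ge1$;
\item $\sum_\ell|A_\ell(t,z)|\le\alpha$ and $\sum_\ell|A_\ell(t,z)-A_\ell(t,0)|\le\alpha|z|$;
\item for $j\ne i$, if $j\to i$ is not an edge of $\cG$, then $[A_\ell]_{ij}\equiv0$ for all $\ell$. If it is an edge, then $\sum_\ell[A_\ell(t,z)]_{ij}\ge\underline a_{ij}(t)$ for a continuous $\underline a_{ij}\ge0$ with $\int_t^{t+\tau}\underline a_{ij}(\sigma)d\sigma\ge\gamma$ for all $t\ge0$.\red
\end{enumerate}
\end{secasm}

Throughout, $\phi$ takes values in $\cX$ and has positive entries. Node $i$ measures only
\begin{align*}
y_i(t)=\omega_i(t)\,x_i(t-T_i^k),
\end{align*}
where $T_i^k\in[0,T_d]$ and $\omega_i$ is continuous with $1/\bar\omega\le\omega_i(t)\le\bar\omega$. All data introduced so far, including $n$, are deterministic and unknown to the nodes.

Node $i$ knows its own cost $J_i:\bR_{\ge0}\to\bR_{\ge0}$. This function is convex, nondecreasing, nonconstant, and continuously differentiable, and $J_i'(k_i)/(1+k_i)$ is bounded. Linear and quadratic costs are examples. We put $J(k):=\sum_iJ_i(k_i)$.

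Fix a target rate $\delta>0$. Our benchmark is defined by the linearization of~\eqref{eq:net} under a constant gain $k$,
\begin{align}\label{eq:lin}
\dot\xi(t)=\sum_{\ell=0}^rA_\ell(t,0)\,\xi(t-T_\ell(t))-B(t)\diag(k)\,\xi(t).
\end{align}
We call it \emph{periodic} if $A_\ell(\cdot,0)$, $T_\ell$, and $B$ have a common period, and \emph{time-invariant} if they are constant.

\begin{secdefn}\label{def:adm}
A vector $k\in\bR^n_{\ge0}$ is \emph{admissible} if there is $p\ge0$ such that every solution of~\eqref{eq:lin}, started at any $s\ge0$, satisfies
\begin{align*}
\|\xi_t\|\le(2+t)^pe^{-\delta(t-s)}\|\xi_s\|,\quad t\ge s.
\end{align*}
The set of admissible gains is $\cK$, and $J^*:=\inf_{k\in\cK}J(k)$.\red
\end{secdefn}

Every gain that makes~\eqref{eq:lin} uniformly exponentially stable with rate $\delta$ is admissible, whether or not diagonal dominance certifies this. The polynomial factor can only lower $J^*$. Note that $J^*$ depends on the entire future of the network.

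\begin{secprob}\label{prob}
Find a rule that computes $k_i(t)$ from $\delta$, $J_i$, the time $t$, the past of $y_i$, and private random numbers, such that for every network satisfying Assumption~\ref{asm}, almost surely, the gains are bounded and
\begin{align}
\limsup_{t\to\infty}\frac1t\log|x(t)|&\le-\delta,\label{eq:rate}\\
\limsup_{t\to\infty}\frac1t\int_0^tJ(k(s))\,ds&\le J^*.\label{eq:cost}
\end{align}
\red
\end{secprob}

The difficulty is that $x_i$ reflects what flows \emph{into} node $i$, whereas the value of raising $k_i$ also depends on what flows \emph{out} of it.

\section{Virtual Systems of Positive Time-Delayed Networks}\label{sec:VS}
Let $N(i)$ be the set of nodes from which $i$ can be reached in $\cG$, including $i$. A \emph{component} is a strongly connected component of $\cG$. All nodes of a component $S$ have the same set $N(i)$, which we denote by $N(S)$. The nodes \emph{upstream} of $S$ form $U(S):=N(S)\setminus S$. No edge enters $N(S)$ or $U(S)$ from outside, and the components can be ordered so that upstream ones come first.

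For a continuous signal $z(t)\in\cX^{r+1}$ and a diagonal, measurable, locally bounded $D(t)$, consider the virtual system
\begin{align}\label{eq:virt}
\dot\xi(t)=\sum_{\ell=0}^rA_\ell(t,z(t))\,\xi(t-T_\ell(t))-D(t)\xi(t),\quad t\ge s.
\end{align}
With $D=B\diag(k)$, the choice $z=0$ gives~\eqref{eq:lin}, and the choice $z_\ell(t)=x(t-T_\ell(t))$ makes $x$ itself a solution. Item II) below says that each node sees the size of everything that influences it.

\begin{secthm}\label{thm:virt}
Under Assumption~\ref{asm}, fix $z(\cdot)$, $s\ge0$, and a positive initial function $\xi_s$. The solution $\xi(t)=\xi(t;D)$ of~\eqref{eq:virt} is positive and has the following properties:
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item each $\log\xi_i(t;D)$ is convex and nonincreasing in $D(\cdot)$, and
\begin{align*}
|\log\xi_i(t;D)-\log\xi_i(t;D')|\le(t-s)\sup_{[s,t]}|D-D'|;
\end{align*}
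\item there are $h,\tau_*>0$, depending only on $n,\alpha,\gamma,\tau,T_d$, such that if $t\ge s+\tau_*$ and $0\le D\le dI_n$ on $[s,t]$, then
\begin{align*}
\xi_i(t+\sigma)\ge e^{-h(1+d)}\,\|\xi_t^{N(i)}\|,\quad\sigma\in[-T_d,0],\ i=1,\dots,n.
\end{align*}
\end{enumerate}
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:virt}.
\end{IEEEproof}

The \emph{isolated block} of a component $S$ is the system obtained from~\eqref{eq:lin} by deleting all rows and columns outside $S$. Let $\cK_S\subset\bR^S_{\ge0}$ be its set of admissible gains.

\begin{secthm}\label{thm:block}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item For each $k^*\in\cK_S$ there is $p'\ge0$ such that every nonnegative solution of~\eqref{eq:lin} with $k\ge0$ and $k^S\ge k^*$ satisfies
\begin{align*}
e^{\delta(t-s)}\|\xi^S_t\|\le(2+t)^{p'}\max\Bigl\{\|\xi_s^S\|,\ \max_{s\le\sigma\le t}e^{\delta(\sigma-s)}\|\xi_\sigma^{U(S)}\|\Bigr\},\quad t\ge s.
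\end{align*}
\item The set $\cK$ is nonempty and is the product of the sets $\cK_S$.
\item If the linearization is periodic, there are a convex $\bar b$-Lipschitz function $\lambda_S:\bR^S_{\ge0}\to\bR$ and a constant $C$ such that the solution of the isolated block with gain $k$ and $\xi_s\equiv\one$ satisfies
\begin{align*}
\bigl|\log\|\xi_t\|-\lambda_S(k)(t-s)\bigr|\le C(1+|k|),\quad t\ge s\ge0.
\end{align*}
Moreover, $\cK_S=\{k\ge0:\lambda_S(k)\le-\delta\}$.
\end{enumerate}
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:block}.
\end{IEEEproof}

\section{Least-Cost Decentralized Adaptive Stabilization}\label{sec:main}
This section first solves Problem~\ref{prob}. It then shows that $J^*$ cannot be improved in the time-invariant case, and that identical deterministic rules cannot attain it.

\subsection{Main Results}
Divide time into epochs $[t_m,t_{m+1})$ of length $m=1,2,\dots$, and set
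\begin{align*}
t_m:=\frac{m(m-1)}2,\qquad G_m:=m^{1/10},\qquad\rho_m:=m^{-1/6},\qquad\eta_m:=m^{-9/10}.
\end{align*}
Node $i$ stores a nominal gain $\theta_{i,m}$, with $\theta_{i,1}=0$. At time $t_m$, it draws $u_{i,m}\in(0,1)$ with density $\beta(u):=2\sin^2(\pi u)$, independently of all other draws. During epoch $m$, it applies
\begin{subequations}\label{eq:rule}
\begin{align}\label{eq:gain}
k_i(t)=\begin{cases}
G_m&\text{if }y_i(t_m)>\exp(-m^{3/2})\quad\text{(safeguard mode)},\\
\theta_{i,m}+\rho_mu_{i,m}&\text{otherwise.}
\end{cases}
\end{align}
At time $t_{m+1}$, it evaluates how far its measurement has overshot the target envelope,
\begin{align}\label{eq:over}
v_{i,m}:=\frac1m\max_{t_m\le t\le t_{m+1}}\log\frac{e^{\delta(t-t_m)}y_i(t)}{y_i(t_m)}.
\end{align}
In either mode, it then updates
\begin{align}
g_{i,m}&:=J_i'(\theta_{i,m})-\frac{2\pi G_m}{\rho_m}\,v_{i,m}\cot(\pi u_{i,m}),\label{eq:grad}\\
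\theta_{i,m+1}&:=\min\bigl\{G_{m+1},\,(\theta_{i,m}-\eta_mg_{i,m})_+\bigr\}.\label{eq:update}
\end{align}
\end{subequations}

The first term of~\eqref{eq:grad} lowers the gain according to its marginal cost. The second raises it to the extent that the node's own perturbation is seen to reduce the overshoot. The safeguard is there because a saturated network, such as an epidemic at its endemic equilibrium, shows almost no growth whatever the perturbation is. It pushes the state into the region where the linearization is accurate.

The following is the main theorem of this paper.

\begin{secthm}\label{thm:main}
Let the network~\eqref{eq:net} satisfy Assumption~\ref{asm}, and let every node run~\eqref{eq:rule}. The solution exists uniquely for all $t\ge0$. For each positive $\phi$ in $\cX$ and each $k^*\in\cK$, there is almost surely a finite random constant $R$ such that, for all $t\ge0$:
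\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item $|x(t)|\le\exp\bigl(-\delta t+R(1+t)^{19/20}\bigr)$;
\item $|k(t)|\le R$, and the safeguard mode occurs in only finitely many epochs;
\item $\int_0^tJ(k(s))\,ds\le t\,J(k^*)+R(1+t)^{19/20}$.
\end{enumerate}
In particular,~\eqref{eq:rule} solves Problem~\ref{prob}.
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

For periodic networks, including time-invariant ones, the gains also converge, and their limit can be identified. The nodes need not know the period.

\begin{secthm}\label{thm:conv}
In the setting of Theorem~\ref{thm:main}, let the linearization be periodic. Then, almost surely, $k^\infty:=\lim_{t\to\infty}k(t)$ exists, $k^\infty\in\cK$, and $J(k^\infty)=J^*$.
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{secrem}
The maximum in~\eqref{eq:over} is what allows arbitrary graphs. A component cannot suppress growth that arrives from upstream, and it should not pay for trying. By item I) of Theorem~\ref{thm:block}, an admissible gain already brings the overshoot of the component down to the part caused upstream, up to a vanishing error. Larger gains therefore earn no further reward.\red
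\end{secrem}

\begin{secrem}
The guarantees are asymptotic. The exponent $19/20$ does not depend on the network, but it is not optimized, and $R$ can be large. Also, the rule needs bounded \emph{relative} measurement errors as $x\to0$. Additive noise is not covered.\red
\end{secrem}

\subsection{Lower Bounds}
The benchmark $J^*$ involves only constant gains. For a time-invariant linearization, it also bounds every other strategy. In this case, put $A_\ell^0:=A_\ell(t,0)$ and
\begin{align*}
M(k):=\delta I_n+\sum_{\ell=0}^re^{\delta T_\ell}A_\ell^0-B\diag(k).
\end{align*}

\begin{secthm}\label{thm:lower}
Under Assumption~\ref{asm}, let the linearization be time-invariant. Then $\cK=\{k\ge0:\lambda_{\max}(M(k))\le0\}$. Moreover, if a measurable, locally bounded $k(\cdot)\ge0$ achieves~\eqref{eq:rate} from some positive $\phi$ in $\cX$, then
\begin{align*}
\liminf_{t\to\infty}\frac1t\int_0^tJ(k(s))\,ds\ge J^*.
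\end{align*}
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The theorem concerns a single trajectory, so it does not matter how $k(\cdot)$ is generated. Together with Theorem~\ref{thm:main}, it shows that a model, communication, and full state measurement give no advantage in long-run average cost for these networks. Without delays, minimizing $J$ over $\cK$ is the rate-constrained allocation of recovery rates in~\cite{PZE:14}.

The random draws in~\eqref{eq:rule} break the symmetry between nodes. Some device of this kind is necessary.

\begin{secthm}\label{thm:det}
Let $J_i(k_i)=k_i$ and $y_i=x_i$. For all $n$, $\delta>0$, and $\varepsilon>0$, there are a time-invariant network satisfying Assumption~\ref{asm} and a positive $\phi$ with the following property. Suppose that all nodes generate locally bounded gains $k_i\ge0$ from $y_i$ by the same deterministic causal map, and that the closed loop has a unique solution. If $x(t)\to0$, then
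\begin{align*}
\liminf_{t\to\infty}\frac1t\int_0^tJ(k(s))\,ds\ge(n-\varepsilon)J^*.
\end{align*}
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:det}.
\end{IEEEproof}

If $k\in\cK$, then $|k|\one\in\cK$, and this uniform gain costs at most $nJ(k)$. In the worst case, identical deterministic rules are thus no better than the best uniform gain.

\section{Example on Least-Cost Elimination of Epidemics in Networks}\label{sec:ex}
Consider the SIS network of~\cite{KS:25}, extended to time-varying infection rates and link-dependent delays:
\begin{align}\label{eq:SIS}
\dot x_i(t)=(1-x_i(t))\sum_{j=1}^nc_{ij}(t)\,x_j(t-T_{ij}(t))-k_i(t)x_i(t).
\end{align}
The functions $c_{ij}$ and $T_{ij}$ are nonnegative, continuous, and bounded. For $j\ne i$, we assume that either $c_{ij}\equiv0$ or $\int_t^{t+\tau}c_{ij}(\sigma)d\sigma\ge2\gamma$ for all $t$. A link may therefore be inactive for stretches of bounded length.

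The cube $\cX=[0,1]^n$ is invariant, since $\dot x_i\ge0$ at $x_i=0$ and $\dot x_i\le0$ at $x_i=1$. The infection term equals
\begin{align*}
\sum_j\Bigl(1-\frac{x_i}2\Bigr)c_{ij}\,x_j(t-T_{ij})-\Bigl(\frac12\sum_jc_{ij}\,x_j(t-T_{ij})\Bigr)x_i.
\end{align*}
Hence, Assumption~\ref{asm} holds with $\underline a_{ij}=c_{ij}/2$, and Theorem~\ref{thm:main} applies. Here $T_i^k$ is a reporting delay, and $\omega_i$ is an unknown, varying reporting rate. For constant data and $J_i(k_i)=k_i$, Theorems~\ref{thm:conv} and~\ref{thm:lower} give the limit gains explicitly in the next two cases.

First, let $c_{ij}=c_{ji}$ and $T_{ij}=T$. Then $M(k)$ is symmetric, and $k\ge0$ is admissible exactly when $M(k)$ is negative semidefinite. This implies $\one^\top M(k)\one\le0$, that is, $J(k)\ge n\delta+e^{\delta T}\sum_{i,j}c_{ij}$. Equality holds only if $M(k)\one=0$. The gain that solves this equation is admissible, because $-M(k)$ is then a graph Laplacian. Thus, almost surely,
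\begin{align*}
k_i(t)\to\delta+e^{\delta T}\sum_jc_{ij}.
\end{align*}
The nodes learn a degree-based allocation, as proposed for known graphs in~\cite{BCG:10}. Its average is governed by the mean degree, while an admissible uniform gain must be at least $\delta+e^{\delta T}\lambda_{\max}([c_{ij}])$. The gap is large on graphs with hubs, in agreement with the scale-free experiment in~\cite{KS:25}.

Second, let $\cG$ be a directed cycle with $n\ge2$, in which the link into node $i$ has rate $c_i>0$ and delay $T_i$, and let $c_{ii}=0$. Then $k\in\cK$ exactly when all $k_i>\delta$ and $\prod_i(k_i-\delta)\ge\prod_ic_ie^{\delta T_i}$. By the arithmetic--geometric mean inequality, almost surely,
\begin{align*}
k_i(t)\to\delta+\Bigl(\prod_{j=1}^nc_je^{\delta T_j}\Bigr)^{1/n}.
\end{align*}
From its own case counts, each population arrives at a gain that depends on every rate and every delay in the network.

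\section{Conclusion}
For positive time-delayed networks with bounded coefficients, persistent links, and a diagonal input matrix, we have shown that a randomized local rule attains a prescribed decay rate at no more than the long-run cost of the best admissible constant gains. The gains converge to a least-cost allocation when the linearization is periodic. When it is time-invariant, no other gain schedule achieves the rate more cheaply. We leave open the best exponent in Theorem~\ref{thm:main}, operation without a common clock, and the cases of signed couplings and non-diagonal input matrices, where our convexity argument does not apply.

\appendices
\section{Proof of Theorem~\ref{thm:virt}}\label{app:virt}
We first recall the comparison principle; cf.~\cite[Ch.~5]{Smith:95}. Call $\zeta$ a \emph{supersolution} if it satisfies~\eqref{eq:virt} with $\ge$ in place of $=$. Then $\zeta_s\ge\xi_s$ implies $\zeta(t)\ge\xi(t)$ for all $t\ge s$. To see this on a compact interval, choose $c\ge0$ with $A_0-D+cI_n\ge0$. Let $q(t)$ be the largest negative part of an entry of $\zeta-\xi$ up to time $t$. Integrating the inequality for $e^{ct}(\zeta-\xi)$ gives $q(t)\le c'\int_s^tq(\sigma)d\sigma$ for some $c'$, so $q=0$ by Gronwall's lemma.

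In particular, $\xi\ge0$. If $D\le dI_n$, then $\dot\xi_i\ge-(\alpha+d)\xi_i$, and so
\begin{align}\label{eq:below}
\xi_i(t)\ge e^{-(\alpha+d)(t-t')}\xi_i(t'),\quad t\ge t'\ge s.
\end{align}
This proves positivity. If $D\ge0$ and no edge enters a set $Q$ of nodes from outside, comparison with $\|\xi^Q_{t'}\|e^{\alpha(t-t')_+}\one$ gives
\begin{align}\label{eq:above}
\|\xi_t^Q\|\le e^{\alpha(t-t')}\|\xi_{t'}^Q\|,\quad t\ge t'\ge s.
\end{align}

(item I) Write $\xi=\xi(\cdot;D)$ and $\xi'=\xi(\cdot;D')$. If $D-\epsilon I_n\le D'$ with $\epsilon\ge0$, then $e^{\epsilon(t-s)_+}\xi(t)$ is a supersolution for $D'$, and hence dominates $\xi'(t)$. This gives both monotonicity and the Lipschitz bound.

For convexity, let $\mu\in[0,1]$, $D^\mu:=\mu D+(1-\mu)D'$, and $\zeta_i:=\xi_i^\mu(\xi_i')^{1-\mu}$. Then
\begin{align*}
\frac{\dot\zeta_i(t)}{\zeta_i(t)}
=\sum_{\ell,j}[A_\ell]_{ij}\Bigl(\mu\frac{\xi_j(t-T_\ell)}{\xi_i(t)}+(1-\mu)\frac{\xi_j'(t-T_\ell)}{\xi_i'(t)}\Bigr)-D^\mu_{ii}
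\ge\sum_{\ell,j}[A_\ell]_{ij}\frac{\zeta_j(t-T_\ell)}{\zeta_i(t)}-D^\mu_{ii}.
\end{align*}
Here we used the weighted arithmetic--geometric mean inequality. It is an equality for $(\ell,j)=(0,i)$, which is the only term whose coefficient can be negative. Thus $\zeta$ is a supersolution for $D^\mu$, and $\xi(t;D^\mu)\le\zeta(t)$.

(item II) Put $\tau_*:=(n+1)(\tau+T_d)$, $\kappa:=e^{-(\alpha+d)\tau_*}$, $s_0:=t-n(\tau+T_d)$, and $L:=\|\xi^{N(i)}_{s_0}\|$. Some $j\in N(i)$ has $\xi_j=L$ at a time in $[s_0-T_d,s_0]\subset[s,t]$. By~\eqref{eq:below}, $\xi_j\ge\kappa L$ on $[s_0,t]$.

Suppose that $\xi_a\ge L'$ on $[s_1,t]$ with $s_1\ge s_0$, and that $a\to b$ is an edge. On $[s_1+T_d,t]$, we have $\dot\xi_b\ge-(\alpha+d)\xi_b+\underline a_{ba}L'$. Therefore $\xi_b\ge\kappa\gamma L'$ on $[s_1+T_d+\tau,t]$. Following a path of at most $n-1$ edges from $j$ to $i$, we obtain
\begin{align*}
\xi_i\ge\kappa^n\min\{1,\gamma\}^{n-1}L\quad\text{on }[t-T_d,t].
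\end{align*}
Finally, $L\ge e^{-\alpha\tau_*}\|\xi_t^{N(i)}\|$ by~\eqref{eq:above}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}
By comparison, any solution of~\eqref{eq:lin} is bounded in absolute value by the one with initial function $\|\xi_s\|\one$. It therefore suffices to check admissibility on nonnegative solutions.

(item I) The vector $\xi^S$ solves the isolated block with an additive input $e\ge0$ from $U(S)$, which does not depend on $k^S$. By comparison, we may take $k^S=k^*$. Let $L$ be the maximum on the right-hand side of the claim. Then $|e(\sigma)|\le\alpha Le^{-\delta(\sigma-s)}$ on $[s,t]$.

Split $[s,t]$ into at most $t+1$ intervals $[\sigma_j,\sigma_{j+1}]$ of length at most one, and split $e$ accordingly. By Gronwall's lemma, the zero-state response to the $j$th piece has history norm at most $\alpha e^\alpha Le^{-\delta(\sigma_j-s)}$ at time $\sigma_{j+1}$. Afterwards it solves the isolated block. Let $p$ be the exponent of $k^*$ in Definition~\ref{def:adm}. Adding these responses to the free response yields
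\begin{align*}
e^{\delta(t-s)}\|\xi^S_t\|\le(2+t)^p\bigl(1+(t+1)\alpha e^{\alpha+\delta}\bigr)L,
\end{align*}
which proves the claim.

(item II) If $k\in\cK$, then $k^S\in\cK_S$, because deleting a nonnegative input decreases the solution. The converse follows from item I) by induction over the components, upstream first. If $\underline b\,k_i\ge\delta+\alpha e^{\delta T_d}$ for all $i$, then $e^{-\delta t}\one$ is a supersolution of~\eqref{eq:lin}, so $k\in\cK$.

(item III) Let $a(s,t):=\log\|\xi_t\|$ for the solution in the statement. By~\eqref{eq:below} and~\eqref{eq:above},
\begin{align}\label{eq:abound}
|a(s,t)|\le(\alpha+\bar b|k|)(t-s).
\end{align}
For some $H=O(1+|k|)$, we have $e^{-H}\|\xi_t\|\one\le\xi_t\le\|\xi_t\|\one$ for all $t\ge s$. For $t\ge s+\tau_*$, this is item II) of Theorem~\ref{thm:virt} applied to the isolated block. For smaller $t$, it follows from~\eqref{eq:below} and~\eqref{eq:above}. Comparison then gives
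\begin{align}\label{eq:add}
|a(0,t)-a(0,s)-a(s,t)|\le H,\quad t\ge s\ge0.
\end{align}
Let $T_p$ be the period and $a_j:=a(0,jT_p)$. By~\eqref{eq:add} and periodicity, $a_j+H$ is subadditive and $a_j-H$ is superadditive. By Fekete's lemma, $\lambda_S(k):=\lim_ja_j/(jT_p)$ exists, and $|a_j-jT_p\lambda_S(k)|\le H$. Using~\eqref{eq:abound} and~\eqref{eq:add}, we extend this estimate first to $a(0,t)$ and then to $a(s,t)$.

Convexity and the Lipschitz bound pass to the limit from item I) of Theorem~\ref{thm:virt}. The description of $\cK_S$ follows from the two-sided estimate.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The gains are piecewise constant and lie in $[0,G_m+1]$ up to time $t_{m+1}$. The solution is locally unique by the Lipschitz condition, global by~\eqref{eq:above}, and positive by Theorem~\ref{thm:virt}. Hence,~\eqref{eq:rule} is well defined.

Fix $\phi$ and $k^*\in\cK$. Below, $C$ denotes deterministic constants that are independent of $m$ and may change from line to line. In Steps 1--3, $m$ exceeds a deterministic threshold; in particular, $t_m\ge\tau_*$ and $G_m\ge|k^*|$. Write $I_m:=[t_m,t_{m+1}]$. Item II) of Theorem~\ref{thm:virt}, applied to $x$, gives
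\begin{align}\label{eq:obs}
\min_{\sigma\in[-T_d,0]}x_i(t+\sigma)\ge e^{-CG_m}\|x_t^{N(i)}\|,\qquad
\bigl|\log y_i(t)-\log\|x_t^{N(i)}\|\bigr|\le CG_m
\end{align}
for all $i$ and $t\in I_m$.

\emph{Step 1: The safeguard keeps the state small.} We claim that
\begin{align}\label{eq:small}
\|x_t\|\le\exp(-m^{3/2}+Cm),\quad t\in I_m.
\end{align}
Let $Q$ be the union of the sets $N(i)$ over the nodes $i$ that are not in safeguard mode in epoch $m$. No edge enters $Q$ from outside. By~\eqref{eq:gain},~\eqref{eq:obs}, and~\eqref{eq:above}, there is a constant $C_0\ge0$ such that
\begin{align*}
\|x_t^Q\|\le\epsilon_m:=\exp(-m^{3/2}+C_0m),\quad t\in I_m.
\end{align*}
Every node outside $Q$ uses the gain $G_m$. Put $X_m:=\|x_{t_m}\|$. For $t\ge t_m-T_d$, define $\zeta_j(t):=x_j(t)$ if $j\in Q$, and $\zeta_j(t):=\epsilon_m+X_me^{-(t-t_m)}$ otherwise. For $j\notin Q$ and large $m$, the $j$th right-hand side of the virtual system along $x$, evaluated at $\zeta$, is at most
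\begin{align*}
(\alpha e^{T_d}-\underline b\,G_m)\zeta_j\le-\zeta_j\le\dot\zeta_j.
\end{align*}
So $\zeta$ is a supersolution on $I_m$, and $X_{m+1}\le\epsilon_m+e^{T_d-m}X_m$. Since $\epsilon_{m-1}/\epsilon_m\le e^{2\sqrt m}$, the ratios $Z_m:=X_m/\epsilon_{m-1}$ satisfy $Z_{m+1}\le1+Z_m/2$ for large $m$. Also, $X_m\le e^{\alpha t_m}\|\phi\|$ for every $m$. Hence $Z_m\le C$, and~\eqref{eq:above} gives~\eqref{eq:small}.

\emph{Step 2: Each component measures a common convex loss.} For $k\in\bR^n$, let $\xi(\cdot;k)$ solve~\eqref{eq:lin} on $I_m$ from $\xi_{t_m}=x_{t_m}$, with $k_j$ replaced by $G_m$ at the nodes in safeguard mode. For a component $S$, with $N=N(S)$ and $U=U(S)$, define
\begin{align*}
W_{S,m}(k)&:=\frac1m\max_{t\in I_m}\log\frac{e^{\delta(t-t_m)}\|\xi_t^N\|}{\|x^N_{t_m}\|},&
W^{\up}_{S,m}(k)&:=\biggl(\frac1m\max_{t\in I_m}\log\frac{e^{\delta(t-t_m)}\|\xi_t^U\|}{\|x^N_{t_m}\|}\biggr)_{\!+},
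\end{align*}
with $W^{\up}_{S,m}:=0$ if $U$ is empty. These functions have four properties.
\begin{enumerate}
\item[(a)] $W_{S,m}$ is convex and $\bar b$-Lipschitz, and $0\le W_{S,m}(k)\le\alpha+\delta$ for $k\ge0$.
\item[(b)] $W^{\up}_{S,m}$ does not depend on $k^S$. Moreover, $W^{\up}_{S,m}\le W_{S,m}$ and $W^{\up}_{S,m}\le\sum_{S'\subset U}W_{S',m}$, where $S'$ runs over components.
\item[(c)] If $k\ge0$ and $k^S\ge(k^*)^S$, then $W_{S,m}(k)\le W^{\up}_{S,m}(k)+C(\log m)/m$.
\item[(d)] For $i\in S$, $|v_{i,m}-W_{S,m}(\theta_m+\rho_mu_m)|\le CG_m/m$, where $\theta_m:=(\theta_{j,m})_j$ and $u_m:=(u_{j,m})_j$.
\end{enumerate}
Property (a) follows from item I) of Theorem~\ref{thm:virt} and~\eqref{eq:above}, since maxima preserve convexity and Lipschitz constants. Property (b) holds because no edge enters $U$, and $U$ is the union of the sets $N(S')\subset N$ over $S'\subset U$. Property (c) follows from items I) and II) of Theorem~\ref{thm:block}, using $G_m\ge|k^*|$ and $t_{m+1}\le m^2$.

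For (d), let $z_\ell(t)=x(t-T_\ell(t))$. On $I_m$, the trajectory $x$ solves the linearization with the applied gains and an added term $\diag(e(t))x(t)$, where
\begin{align*}
e_j(t):=\frac1{x_j(t)}\Bigl[\sum_\ell\bigl(A_\ell(t,z(t))-A_\ell(t,0)\bigr)z_\ell(t)\Bigr]_j.
\end{align*}
Row $j$ of these matrices is supported in $N(j)$. By Assumption~\ref{asm},~\eqref{eq:obs}, and~\eqref{eq:small}, we get $|e_j(t)|\le\alpha\|x_t\|e^{CG_m}\le1/m$ for large $m$. Item I) of Theorem~\ref{thm:virt} then gives $|\log x_j(t)-\log\xi_j(t;\theta_m+\rho_mu_m)|\le1$ on $I_m$. With the second inequality in~\eqref{eq:obs}, this proves (d).

\emph{Step 3: A descent inequality.} Let $\cF_m$ be generated by $u_1,\dots,u_{m-1}$. The history $x_{t_m}$, the vector $\theta_m$, the modes in epoch $m$, and thus the functions of Step 2 are $\cF_m$-measurable. The draw $u_m$ is independent of $\cF_m$. Define
\begin{align*}
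\overline W_{S,m}(\theta):=\int_{[0,1]^n}W_{S,m}(\theta+\rho_mu)\prod_j\beta(u_j)\,du,
\end{align*}
and define $\overline W^{\up}_{S,m}$ in the same way. Let $w_{S,m}$ and $w^{\up}_{S,m}$ be their values at $\theta_m$. By (b), $w_{S,m}\ge w_{S,m}^{\up}$.

The function $\overline W_{S,m}$ is convex. The density $\beta$, extended by zero, is continuously differentiable. Substituting $k=\theta+\rho_mu$ and differentiating under the integral gives
\begin{align*}
\partial_i\overline W_{S,m}(\theta_m)=\rho_m^{-1}\,\bE\bigl[W_{S,m}(\theta_m+\rho_mu_m)\,\psi(u_{i,m})\mid\cF_m\bigr],
\end{align*}
where $\psi(u):=-\beta'(u)/\beta(u)=-2\pi\cot(\pi u)$ and $\bE[\psi(u_{i,m})^2]=4\pi^2$. By (a), (d), and $J_i'(\theta_{i,m})\le CG_m$, we have, for $i\in S$,
\begin{align}\label{eq:moments}
\bigl|\bE[g_{i,m}\mid\cF_m]-J_i'(\theta_{i,m})-G_m\partial_i\overline W_{S,m}(\theta_m)\bigr|\le\frac{CG_m^2}{m\rho_m},\qquad
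\bE[g_{i,m}^2\mid\cF_m]\le\frac{CG_m^2}{\rho_m^2}.
\end{align}

Put $J_S(k):=\sum_{i\in S}J_i(k_i)$ and $\Delta_m:=\sum_{i\in S}(\theta_{i,m}-k_i^*)^2$. The update~\eqref{eq:update} projects onto an interval that contains $k_i^*$, so
\begin{align*}
\Delta_{m+1}\le\Delta_m-2\eta_m\sum_{i\in S}g_{i,m}(\theta_{i,m}-k_i^*)+\eta_m^2\sum_{i\in S}g_{i,m}^2.
\end{align*}
Let $\theta'$ equal $k^*$ on $S$ and $\theta_m$ elsewhere. Since the perturbations are nonnegative, (b) and (c) give $\overline W_{S,m}(\theta')\le w^{\up}_{S,m}+C(\log m)/m$. By convexity,
\begin{align*}
\sum_{i\in S}\partial_i\overline W_{S,m}(\theta_m)(\theta_{i,m}-k_i^*)\ge w_{S,m}-w_{S,m}^{\up}-C\frac{\log m}m.
\end{align*}
We combine these inequalities with~\eqref{eq:moments}, the convexity of $J_S$, and $|\theta_{i,m}-k_i^*|\le G_m$. The result is
\begin{align}\label{eq:descent}
\Delta_{m+1}\le\Delta_m-2\eta_m\Bigl(J_S(\theta_m)-J_S(k^*)+G_m\bigl(w_{S,m}-w_{S,m}^{\up}\bigr)\Bigr)+\nu_m,
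\end{align}
where
\begin{align*}
\nu_m:=\frac{C\eta_mG_m^3}{m\rho_m}+\eta_m^2\sum_{i\in S}g_{i,m}^2-2\eta_m\sum_{i\in S}\bigl(g_{i,m}-\bE[g_{i,m}\mid\cF_m]\bigr)(\theta_{i,m}-k_i^*).
\end{align*}
The first term of $\nu_m$ is $Cm^{-43/30}$. The second is nonnegative with mean at most $Cm^{-19/15}$. The third is a martingale difference with variance at most $C\eta_m^2G_m^4/\rho_m^2=Cm^{-16/15}$. All three bounds are summable, so $\sum_m\nu_m$ converges almost surely.

\emph{Step 4: Conclusion.} Fix an outcome for which $\sum_m\nu_m$ converges for every component. From now on, the constants in $O(\cdot)$ may depend on this outcome. The finitely many initial epochs are absorbed in them.

The set $\{\theta^S\ge0:J_S(\theta)\le J_S(k^*)\}$ is compact. Let $\bar\Delta$ be the largest squared Euclidean distance from $(k^*)^S$ to one of its points. If $\Delta_m>\bar\Delta$, then~\eqref{eq:descent} gives $\Delta_{m+1}\le\Delta_m+\nu_m$. Otherwise, it gives $\Delta_{m+1}\le\bar\Delta+2J_S(k^*)+\nu_m$. The partial sums of $\nu_m$ are bounded. Summing from the last index of the second kind, or from the start if there is none, shows that $\Delta_m$ is bounded. Hence $\theta_m$ is bounded.

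The sequence $E_m:=\Delta_m-\sum_{j<m}\nu_j$ is therefore bounded, and~\eqref{eq:descent} reads
\begin{align*}
2\eta_m\Bigl(J_S(\theta_m)-J_S(k^*)+G_m\bigl(w_{S,m}-w_{S,m}^{\up}\bigr)\Bigr)\le E_m-E_{m+1}.
\end{align*}
For nondecreasing weights $a_m>0$, summation by parts gives $\sum_{m\le L}a_m(E_m-E_{m+1})\le2a_L\sup_m|E_m|$. Taking $a_m=m/\eta_m$ and using $w_{S,m}\ge w^{\up}_{S,m}$, we get
\begin{align}\label{eq:sumJ}
\sum_{m\le L}m\bigl(J_S(\theta_m)-J_S(k^*)\bigr)\le O(L^{19/10}).
\end{align}
Taking $a_m=m/(\eta_mG_m)$ and using $J_S\ge0$, we get
\begin{align*}
\sum_{m\le L}m\bigl(w_{S,m}-w^{\up}_{S,m}\bigr)\le O(L^{9/5})+J_S(k^*)\sum_{m\le L}\frac m{G_m}=O(L^{19/10}).
\end{align*}
By (b) and induction over the components, upstream first, $\sum_{m\le L}m\,w_{S,m}=O(L^{19/10})$ for every $S$. By (a) and (d), $v_{i,m}\le w_{S,m}+\bar b\rho_m+CG_m/m$ for $i\in S$. Thus $\sum_{m\le L}m\,v_{i,m}=O(L^{19/10})$.

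For $t\in I_L$, we have $L=O(\sqrt{1+t})$, and~\eqref{eq:over} telescopes to
\begin{align*}
\log y_i(t)+\delta t\le\log y_i(0)+\sum_{m\le L}m\,v_{i,m}=O\bigl((1+t)^{19/20}\bigr).
\end{align*}
Since $x_i(t)\le\bar\omega\,y_i(t+T_i^k)$, item I) follows. In particular, $\log y_i(t_m)\le-\delta m^2/2+O(m^{19/10})$, which is eventually below $-m^{3/2}$. So the safeguard mode stops, and afterwards $k(t)=\theta_m+\rho_mu_m$ in epoch $m$. This proves item II).

In these epochs, $J(k(t))\le J(\theta_m)+O(\rho_m)$, and $\sum_{m\le L}m\rho_m=O(L^{11/6})$. An incomplete last epoch contributes $O(L)$. Summing~\eqref{eq:sumJ} over the components proves item III). Finally,~\eqref{eq:cost} follows by applying item III) to a sequence of admissible gains whose costs tend to $J^*$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We keep the notation of Appendix~\ref{app:main}. By item III) of Theorem~\ref{thm:block}, $\cK_S$ is closed, so $J_S$ attains a minimum $J_S^*$ on it. By item II) of that theorem, $J^*=\sum_SJ_S^*$.

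We first construct an exact penalty. The supersolution in the proof of item II) of Theorem~\ref{thm:block}, with $\delta+1$ in place of $\delta$, provides $k^\circ\in\bR^S_{\ge0}$ with $\lambda_S(k^\circ)\le-\delta-1$. Put $P:=J_S(k^\circ)$. For $k\in\bR^S_{\ge0}$ and $\epsilon:=(\lambda_S(k)+\delta)_+$, the point $(k+\epsilon k^\circ)/(1+\epsilon)$ lies in $\cK_S$ by the convexity of $\lambda_S$. Since $J_S$ is convex and nonnegative, $J_S^*\le J_S(k)+P\epsilon$. Therefore the continuous function
\begin{align*}
\Gamma(k):=J_S(k)-J_S^*+(P+1)(\lambda_S(k)+\delta)_+
\end{align*}
is nonnegative, and it vanishes exactly at the minimizers of $J_S$ on $\cK_S$.

Next, let $m$ be so large that the safeguard mode has stopped. By~\eqref{eq:obs}, $x^S_{t_m}\ge e^{-CG_m}\|x^{N(S)}_{t_m}\|\one$. We drop the nonnegative input from $U(S)$ and apply item III) of Theorem~\ref{thm:block} at $t=t_{m+1}$. This gives
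\begin{align*}
W_{S,m}(k)\ge\lambda_S(k^S)+\delta-CG_m/m,\quad0\le k\le(G_m+1)\one.
\end{align*}
As $W_{S,m}\ge0$, $\lambda_S$ is Lipschitz, and $G_m/m\le\rho_m$, it follows that
\begin{align}\label{eq:wlow}
w_{S,m}\ge(\lambda_S(\theta_m^S)+\delta)_+-C\rho_m.
\end{align}

We now prove by induction over the components, upstream first, that almost surely $\sum_m\eta_mG_mw_{S,m}<\infty$ and $\theta_m^S$ converges to a minimizer. By (b) and the induction hypothesis, $\sum_m\eta_mG_mw_{S,m}^{\up}<\infty$. Choose $k^*\in\cK$ such that $(k^*)^S$ is a minimizer. Once $G_m\ge2(P+1)$,~\eqref{eq:descent} and~\eqref{eq:wlow} give
\begin{align*}
\Delta_{m+1}\le\Delta_m-2\eta_m\Gamma(\theta_m^S)-\eta_mG_mw_{S,m}+\nu_m',\qquad
\nu_m':=\nu_m+2\eta_mG_mw_{S,m}^{\up}+C\eta_m\rho_m.
\end{align*}
The series $\sum_m\nu_m'$ converges almost surely, because $\eta_m\rho_m=m^{-16/15}$. Hence $\Delta_m-\sum_{j<m}\nu'_j$ is eventually nonincreasing and is bounded below. It follows that $\Delta_m$ converges, and that $\sum_m\eta_m\Gamma(\theta_m^S)$ and $\sum_m\eta_mG_mw_{S,m}$ are finite. Since $\sum_m\eta_m=\infty$ and $\theta_m$ is bounded, a subsequence of $\theta_m^S$ converges to a minimizer $\theta^\infty$.

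Almost surely, $\Delta_m$ converges simultaneously for all $(k^*)^S$ in a countable dense subset of the minimizers. For each of them, its limit is $|\theta^\infty-(k^*)^S|_2^2$, where $|\cdot|_2$ is the Euclidean norm. Thus
\begin{align*}
\limsup_m|\theta_m^S-\theta^\infty|_2\le2|\theta^\infty-(k^*)^S|_2.
\end{align*}
The right-hand side can be made arbitrarily small, which completes the induction. The safeguard mode stops and $\rho_m\to0$, so $k(t)$ has the same limit as $\theta_m$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k\ge0$ and $\lambda_{\max}(M(k))\le0$. For each component $S$, the diagonal block $M_{SS}$ of $M(k)$ is Metzler and irreducible, or scalar. By the Perron--Frobenius theorem, $M_{SS}q\le0$ for some $q>0$. Then $e^{-\delta t}q$ is a supersolution of the isolated block, so $k^S\in\cK_S$. By Theorem~\ref{thm:block}, $k\in\cK$.

Now let $k(\cdot)$ achieve~\eqref{eq:rate}. We claim that every finite limit point $k^\dagger$ of $\frac1t\int_0^tk(s)ds$ satisfies $\lambda_{\max}(M(k^\dagger))\le0$. Put $\chi_i(t):=\log x_i(t)+\delta t$. By~\eqref{eq:rate}, $(\chi_i(t))_+=o(t)$.

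Fix $\epsilon\in(0,1)$. Since $x(t)\to0$, Assumption~\ref{asm} yields $s_0$ such that, for almost all $t\ge s_0$,
\begin{align*}
\dot\chi_i(t)\ge\delta-b_ik_i(t)+[A_0^0]_{ii}-\epsilon+(1-\epsilon)\sum_{(\ell,j)\ne(0,i)}e^{\delta T_\ell}[A_\ell^0]_{ij}\,e^{\chi_j(t-T_\ell)-\chi_i(t)}.
\end{align*}
Let a bar denote the average over $[s_0,t]$. As $t\to\infty$, the average of $\dot\chi_i$ is at most $o(1)$. The average of $\chi_j(\cdot-T_\ell)$ equals
\begin{align*}
\bar\chi_j+\frac1{t-s_0}\Bigl(\int_{s_0-T_\ell}^{s_0}\chi_j(\sigma)d\sigma-\int_{t-T_\ell}^t\chi_j(\sigma)d\sigma\Bigr)\ge\bar\chi_j-o(1).
\end{align*}
Set $q_i:=e^{\bar\chi_i}$. For large $t$, Jensen's inequality gives
\begin{align*}
0\ge\delta-b_i\bar k_i+[A_0^0]_{ii}-2\epsilon+(1-\epsilon)^2\sum_{(\ell,j)\ne(0,i)}e^{\delta T_\ell}[A_\ell^0]_{ij}\frac{q_j}{q_i}.
\end{align*}
This has the form $M_\epsilon(\bar k)q\le0$, where $M_\epsilon(k)$ is Metzler, continuous in $(\epsilon,k)$, and equal to $M(k)$ at $\epsilon=0$. As $q>0$, we obtain $\lambda_{\max}(M_\epsilon(\bar k))\le0$. Let $t\to\infty$ along the sequence that defines $k^\dagger$, and then let $\epsilon\to0$. The claim follows from the continuity of eigenvalues.

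Applying the claim to~\eqref{eq:lin} with a constant $k\in\cK$ completes the description of $\cK$. For the cost, Jensen's inequality gives
\begin{align*}
\frac1t\int_0^tJ(k(s))ds\ge J\Bigl(\frac1t\int_0^tk(s)ds\Bigr).
\end{align*}
Suppose that the lower limit of the left-hand side is finite. Along a sequence attaining it, the averaged gains are bounded, because $J$ has compact sublevel sets. They have a limit point $k^\dagger\in\cK$, so the lower limit is at least $J(k^\dagger)\ge J^*$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
For $c>0$, take the following instance of~\eqref{eq:SIS}:
\begin{align*}
\dot x_i=(1-x_i)\,c\,x_1-k_ix_i,\qquad\phi_i\equiv1/2,\qquad i=1,\dots,n.
\end{align*}
The matrix $M(k)$ is triangular, with diagonal entries $c+\delta-k_1$ and $\delta-k_i$ for $i\ge2$. By Theorem~\ref{thm:lower}, $J^*=c+n\delta$.

Replacing every pair $(x_i,k_i)$ in the closed-loop solution by $(x_1,k_1)$ gives a solution again. By uniqueness, $k_i=k_1$ for all $i$. We have $\frac d{dt}\log x_1=c(1-x_1)-k_1$, $\log x_1\le0$, and $x_1\to0$. Hence $\liminf_{t\to\infty}\frac1t\int_0^tk_1(s)ds\ge c$, and the lower limit of the average cost is at least $nc$. For large $c$, this exceeds $(n-\varepsilon)(c+n\delta)$.\hfill\IEEEQED

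\end{document}
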